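\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib,algorithm,algpseudocode,hyperref}
\usepackage[margin=32mm]{geometry}

\newtheorem{innerthm}{Theorem}
\newenvironment{thm}[1]{\renewcommand\theinnerthm{#1}\innerthm}{\endinnerthm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\muv}{\boldsymbol\mu}
\newcommand{\nuv}{\boldsymbol\nu}
\newcommand{\x}{\mathbf x}
\newcommand{\ev}{\mathbf e}
\newcommand{\E}{\mathbb E}
\newcommand{\Nor}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\IC}{\operatorname{IC}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\mumin}{\mu_{\min}}

\begin{document}

\title{A Tight Round Hierarchy for Distributed Sparse Normal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the support of a $K$-sparse vector in $\mathbb R^d$ from $M$ machines, each observing it in Gaussian noise that is too strong for local recovery. One-shot voting schemes solve this problem with sublinear communication. However, they may spend much of it on repeated reports of the largest entries, which the fusion center could stop by announcing what it has found. We ask how much each round of such feedback is worth. For $K$ and $M$ polynomial in $d$, and for every $R$, we determine up to polylogarithmic factors the optimal total communication of $R$-round protocols with a broadcasting center. Its exponent is given by an explicit scalar recursion and is attained by a peeling version of Top-$L$ voting. The lower bound holds for arbitrary protocols, even if they only need to find a constant fraction of the support. In an open set of parameters, \emph{every} additional round saves a polynomial factor, and $\Theta(\log d/\log\log d)$ rounds are necessary and sufficient for communication nearly linear in $K$. This hierarchy is caused by the \emph{strong} entries: if all nonzero entries have the smallest allowed magnitude, then one round is already optimal.
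\end{abstract}

\section{Introduction}

Distributed inference consumes two kinds of communication resources: the bits that are sent, and the rounds in which they are sent. For Gaussian mean estimation the first resource has been studied extensively, see for example \citep{zhang2013,garg2014,braverman2016,han2018}. Less is known about the second. Lower bounds for this problem typically either assume one-shot communication or allow unlimited interaction, and so they do not distinguish between, say, three rounds and four.

Our starting point is the sparse normal means problem of \citet{amiraz2022}. Each of $M$ machines observes an independent sample $\x_i\sim\Nor(\muv,\mathbf I_d)$. The vector $\muv$ has $K$ nonzero entries, each at least $\sqrt{2r\log d}$, and a fusion center wishes to find their locations. When the signal-to-noise ratio (SNR) satisfies $r<1$, no machine can do so alone. Amiraz, Krauthgamer and Nadler showed that $o(d)$ bits may nevertheless suffice, by having the machines vote for their largest coordinates. They left open whether their communication bounds are optimal.

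These bounds contain the product of $K$ and the number of contacted machines. The product has a simple source. Many machines are needed before a weak entry collects a few votes, and all of them also vote for every strong entry. Since only a lower bound on the entries is assumed, almost all $K$ entries may be strong. This suggests finding the strong entries first, with few machines, and announcing them so that they are not reported again. But then the entries that were slightly too weak to be found play the same role in the next round. We are thus led to the following question: \emph{to what extent do strong entries hide weak ones, and how much of this effect can $R$ rounds of feedback remove?}

Our main contribution is an answer to this question for every $R$. Let $K\approx d^\kappa$ with $\kappa+r<1$, let $M\approx d^m$, and count each broadcast of the center once. We prove that, up to polylogarithmic factors which do not depend on $R$, the optimal total communication of $R$-round protocols is
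\begin{equation}\label{eq:main}
\max\left\{K d^{\delta_R},\ \ d^{(1-\sqrt r)^2},\ \ d^{1-r-2\sqrt{rm}}\right\}.
\end{equation}
Here $\delta_R$ is the unique number for which there is a sequence $\sqrt{1-\kappa}=u_0>u_1>\dots>u_R=\sqrt r$ with
\[
(u_{s-1}-u_s)\left(\frac{1-\kappa}{u_{s-1}}-u_s\right)=\delta_R,\qquad s=1,\dots,R .
\]
The numbers $\delta_R$ decrease strictly and are of order $1/R$.

This formula has several consequences. First, if $K$ exceeds the last two terms in Eq.~\eqref{eq:main}, then $R+1$ rounds are polynomially cheaper than $R$ rounds, for every fixed $R$. Second, in the same regime, reaching $K\operatorname{polylog}d$ bits takes $\Theta(\log d/\log\log d)$ rounds. Third, the case $R=1$ shows that, given enough machines, the Top-$L$ algorithm of \citet{amiraz2022} with $L=2K$ is a nearly optimal one-shot scheme. For comparison, the closest earlier result \citep{acharya2022} separates non-interactive from interactive sparse mean estimation by a logarithmic factor, and obtains a polynomial factor under block sparsity. To our knowledge, no strict round hierarchy was known for a normal means problem.

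Two remarks concern the scope of these results. First, our multi-round algorithm relies on a broadcast link from the center, as in a wireless network. We make no claim about its efficiency when feedback is paid for separately for each machine. Second, we take $\kappa$, $r$ and $m$ to be known positive constants, and we do not optimize logarithmic factors.

\paragraph{Paper organization.}
Section~\ref{sec:model} defines the protocols and the parameter regime. Section~\ref{sec:alg} presents the peeling algorithm. Section~\ref{sec:lb} gives the matching lower bounds and the resulting hierarchy. Section~\ref{sec:prev} compares our results with earlier ones, and Section~\ref{sec:num} works out an example. The proofs are collected in the appendix.

\paragraph{Notation.}
Logarithms are natural, $t_+=\max\{t,0\}$, and $\ell=\sqrt{2\log d}$. The constant $C$, the constants implicit in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, and the meaning of ``sufficiently large $d$'' may depend on $\kappa,r,m$, but never on $R$. The notation $\tilde O(\cdot)$ also hides a factor $\log^C d$.

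\section{Communication model and SNR regime}\label{sec:model}

Fix constants $\kappa,r,m>0$ and let
\[
K=\lceil d^\kappa\rceil,\qquad M=\lceil d^m\rceil,\qquad \mumin=\sqrt r\,\ell,\qquad \gamma=1-\kappa .
\]
Denote by $\cS$ the set of vectors $\muv\in\mathbb R^d$ with exactly $K$ nonzero entries, all at least $\mumin$, and denote the support of $\muv$ by $S$. If $r\ge\gamma>0$, then each support index is among the top $O(K)$ coordinates of a machine with constant probability, and a single vote among $O(\log d)$ machines costs only $\tilde O(K)$ bits. We therefore assume throughout that
\[
0<r<\gamma<1 .
\]

An \emph{$R$-round protocol} proceeds as follows. In each round the center broadcasts a message and contacts a set of machines, both chosen according to the earlier replies. The contacted machines then reply simultaneously. Each reply is a nonempty word from a binary prefix-free code, which may depend on the earlier rounds. Public and private randomness are allowed, and a machine may be contacted many times. After the last round, the center outputs a set $\hat S$ with $|\hat S|\le K$.

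A protocol has \emph{budget} $B$ if, on every input, the total length of the broadcasts and the replies is at most $B$ bits. We denote by $B_R$ the smallest budget of an $R$-round protocol for which $\Pr[\hat S=S]\ge1/2$ for all $\muv\in\cS$.

\section{A multi-round algorithm for the sparse normal means problem}\label{sec:alg}

Our algorithm finds the entries of $\muv$ from the largest to the smallest. We first explain how it divides the range of magnitudes among the rounds.

\subsection{A ladder of signal strengths}

The following informal calculation motivates the definitions. Suppose that all entries above $u\ell$ have been found and are now ignored, and that we wish to find those above $v\ell$, where $v<u$. In one machine, a threshold $t\ell$ is crossed by about $d^{1-t^2}$ non-support coordinates, and by up to about $d^{\kappa-(t-u)_+^2}$ of the remaining support coordinates. To see an entry of size $v\ell$ cross it, we need about $d^{(t-v)^2}$ machines.

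As long as the non-support coordinates dominate, raising $t$ lowers the total number of votes. Once the entries just below $u\ell$ dominate, raising $t$ increases it. The change occurs at $t=(u+\gamma/u)/2$, where the total is about $Kd^{\Delta(u,v)}$, with
\[
\Delta(u,v)=(u-v)\left(\frac\gamma u-v\right).
\]
Before anything has been found, the two counts are equal at $t=\sqrt\gamma$, which corresponds to $u=\sqrt\gamma$. The next lemma divides the path from $\sqrt\gamma$ to $\sqrt r$ into steps of equal cost.

\begin{lemma}\label{lem:ladder}
For every $R\ge1$ there is a unique number $\delta_R>0$ and a unique sequence $\sqrt\gamma=u_0>u_1>\dots>u_R=\sqrt r$ such that $\Delta(u_{s-1},u_s)=\delta_R$ for $s=1,\dots,R$. The numbers $\delta_R$ are strictly decreasing, $\delta_1=(\sqrt\gamma-\sqrt r)^2$, and
\[
\frac{\delta_1}R\le\delta_R\le\frac AR,\qquad \lim_{R\to\infty}R\delta_R=A,\qquad\text{where}\quad A=\frac12\left(\gamma\log\frac\gamma r-\gamma+r\right).
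\]
\end{lemma}

We call $u_0,\dots,u_R$ the \emph{ladder}, and set $\tau_s=(u_{s-1}+\gamma/u_{s-1})/2$. Directly from the definitions,
\begin{equation}\label{eq:tau}
u_{s-1}\le\tau_s\le\frac1{\sqrt r},\qquad 2\tau_su_{s-1}-u_{s-1}^2=\gamma,\qquad 2\tau_su_s-u_s^2=\gamma-\delta_R .
\end{equation}
We also define the exponents
\[
\beta_*=\max\left\{(1-\sqrt r)^2,\ 1-r-2\sqrt{rm}\right\},\qquad \beta_R=\max\{\kappa+\delta_R,\ \beta_*\}.
\]

\subsection{Peeling Top-$L$ algorithm}

The center maintains a set $F$ of indices found so far. In round $s$ it broadcasts $F$ and asks $N_s$ new machines for their top $L_s$ indices outside $F$. The ideal threshold $\tau_s$ has to be capped, because each contacted machine sends at least one index and only $M$ machines are available. Accordingly, we define $m'$ by $d^{m'}=d^m/\log^3d$ and let
\begin{equation}\label{eq:params}
t_s=\min\left\{\tau_s,\,1,\,u_s+\sqrt{m'}\right\},\quad
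L_s=\left\lceil 6d^{1-t_s^2}\right\rceil,\quad
N_s=\left\lceil\frac{32\log d}{\Phi^c((t_s-u_s)\ell)}\right\rceil,
\end{equation}
where $\Phi^c$ is the standard normal tail probability. Algorithm~\ref{alg:peel} gives the full scheme.

\begin{algorithm}[t]
\caption{Peeling Top-$L$, round $s=1,\dots,R$ (initially $F_0=\emptyset$)}\label{alg:peel}
\textbf{At the fusion center:}
\begin{algorithmic}[1]
\State broadcast $F_{s-1}$ and contact the next $N_s$ unused machines
\end{algorithmic}
\textbf{At each contacted machine $i$:}
\begin{algorithmic}[1]
\State send the $L_s$ indices $j\notin F_{s-1}$ with the largest values $x_{i,j}$
\end{algorithmic}
\textbf{At the fusion center:}
\begin{algorithmic}[1]
\State form $F_s$ by adding to $F_{s-1}$ every index with at least $8\log d$ votes in this round
\State if $|F_s|>K$, stop and return $\hat S=\emptyset$; otherwise, if $s=R$, return $\hat S=F_R$
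\end{algorithmic}
\end{algorithm}

\begin{thm}{1}\label{thm:upper}
Let $d$ be sufficiently large and let $1\le R\le\log d$. Then Algorithm~\ref{alg:peel} contacts at most $M$ machines and has budget $\tilde O(d^{\beta_R})$. For every $\muv\in\cS$, it recovers the support with probability at least $1-R/d$.
\end{thm}

\begin{remark}\label{rem:equal}
Suppose that all nonzero entries are known to equal $\mumin$. Then the proof of Theorem~\ref{thm:upper} applies with $R=1$, with $u_0=u_1=\sqrt r$, and with $0$ in place of $\delta_R$. Thus a single round with $\tilde O(d^{\max\{\kappa,\beta_*\}})$ bits suffices. By Theorem~\ref{thm:floor} below, further rounds save at most a polylogarithmic factor in this case.
\end{remark}

\section{Lower bounds and the round hierarchy}\label{sec:lb}

\subsection{Lower bounds for arbitrary protocols}

The calculation that led to the ladder concerns voting, and a general protocol has many other options. For instance, the machines may send hashes of their lists, from which the center later cancels the entries it has learned. The center may also return to machines whose earlier replies looked promising. The following theorem shows that no such strategy improves the exponent.

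\begin{thm}{2.A}\label{thm:rounds}
Let $d$ be sufficiently large and let $R\ge1$. Consider an $R$-round protocol, with any number of machines, whose budget satisfies
\[
B\le\frac{d^{\kappa+\delta_R}}{R^4\log^5d}.
\]
Then there is a vector $\muv\in\cS$, with nonzero entries in $\{u_0\ell,\dots,u_R\ell\}$, for which $\E|\hat S\cap S|\le5K/\log d$.
\end{thm}

In the hard instances, almost all nonzero entries equal $\mumin$, and a fraction $1/\log d$ of them is spread over the higher levels of the ladder. The proof follows a single coordinate. Suppose that the first $s-1$ rounds do not distinguish any of the levels $u_{s-1},\dots,u_R$ from zero at this coordinate. Then the encoders used in round $s$ must be economical both when its mean is zero and when its mean is $u_{s-1}\ell$. The first requirement limits their sensitivity to observations below $\tau_s\ell$, and the second limits their sensitivity to observations above $\tau_s\ell$. Together, they keep the levels $u_s,\dots,u_R$ hidden for one more round.

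The remaining terms in Eq.~\eqref{eq:main} do not depend on $R$. They follow from counting and from a truncation argument combined with an inequality of \citet{braverman2016}.

\begin{thm}{2.B}\label{thm:floor}
There is a constant $C$ such that the following holds for sufficiently large $d$. Consider a protocol with any number of rounds and with budget $B\le d^{\max\{\kappa,\beta_*\}}/\log^Cd$. Then there is a vector $\muv\in\cS$, with all nonzero entries equal to $\mumin$, for which $\E|\hat S\cap S|\le5K/\log d$.
\end{thm}

Both theorems remain valid if broadcasts are free, so that every machine sees all replies from earlier rounds.

\subsection{The value of an additional round}

Combining the upper and lower bounds gives the optimal tradeoff.

\begin{corollary}\label{cor:main}
There is a constant $C$ such that for sufficiently large $d$ and all $R\ge1$,
\[
d^{\beta_R}\log^{-C}d\ \le\ B_R\ \le\ d^{\beta_R}\log^Cd .
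\]
\end{corollary}

The transition is abrupt. Within a polylogarithmic factor of the budget, the best worst-case performance changes from finding a vanishing fraction of the support to finding all of it. The next corollary describes how the location of this transition depends on $R$.

\begin{corollary}\label{cor:hier}
\leavevmode
\begin{enumerate}
\item If $\kappa\ge\beta_*$, then $\beta_1>\beta_2>\cdots$ and $\beta_R=\kappa+(A+o(1))/R$ as $R\to\infty$. Moreover, for $R=R(d)$, we have $B_R\le K(\log d)^{O(1)}$ if and only if $R=\Omega(\log d/\log\log d)$.
\item If $\kappa<\beta_*$, then $\beta_R$ decreases strictly until it reaches $\beta_*$. This happens at a finite number of rounds $R_*$, which satisfies
\[
\frac{\delta_1}{\beta_*-\kappa}\le R_*\le\left\lceil\frac A{\beta_*-\kappa}\right\rceil .
\]
\item In either case, $\beta_2<\beta_1$ if and only if $m>\delta_1$.
\end{enumerate}
\end{corollary}

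Since $\beta_*<1-r$, the first case occurs for every $r$ and $m$ on a nonempty interval of sparsity levels, namely $\beta_*\le\kappa<1-r$. By the third part, with enough machines a second round gives a polynomial saving for all $\kappa$ and $r$ in our regime.

It is instructive to compare Theorem~\ref{thm:rounds} with Remark~\ref{rem:equal}. For centralized thresholding, the hardest vectors in $\cS$ have all their nonzero entries equal to $\mumin$. Here, allowing a vanishing fraction of these entries to be \emph{larger}, by at most a constant factor, can raise the communication cost by a power of $d$.

\section{Relation to previous works}\label{sec:prev}

\subsection{Support recovery with sublinear communication}

\citet[Theorem 2.C]{amiraz2022} obtain the one-shot cost $\tilde O(Kd^{(1-\sqrt r)^2})$ by thresholding. Their Theorem 1.B with $L=2K$ gives $\tilde O(Kd^{\delta_1})$ when $m>\delta_1$, and the quantity $d^{1-r-2\sqrt{rm}}$ appears in their Theorem 2.B. The upper bound for $R=1$ is thus essentially theirs, and our analysis of the votes within a round follows their argument. Announcing the selected indices and then excluding them is familiar from greedy methods, including distributed orthogonal matching pursuit \citep{amiraz2024}. The new elements here are the schedule in Eq.~\eqref{eq:params} and the proof that it is optimal among all protocols.

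\subsection{Lower bounds with unlimited interaction}

We use the product structure of transcripts and its relation to the Hellinger distance, due to \citet{baryossef2004}. We also use a reduction to one coordinate in the style of \citet{garg2014} and \citet{braverman2016}. The latter work bounds the distance between the transcripts under two hypotheses by the information cost under one of them, assuming a bounded likelihood ratio. Recently, \citet{kazemi2026} characterized the information complexity of testing between two discrete distributions in the broadcast model.

These bounds hold for any number of rounds, and hence cannot yield the term $Kd^{\delta_R}$. Our Lemma~\ref{lem:mask} controls a test between two means by also using the information cost under a \emph{third}, larger mean. This cost is relevant only as long as the third mean is itself hidden, which is how the number of rounds enters.

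\subsection{Separations by the amount of interaction}

\citet{acharya2022} study the sample complexity of estimating a sparse mean of a product distribution on $\{\pm1\}^d$, with a fixed number of bits per user. They prove that interaction saves a factor of order $\log(d/K)$ under sparsity, and up to a polynomial factor under block sparsity. Benefits of interaction are also known for sparse discrete distributions \citep{chen2021}, for learning linear models \citep{dagan2020} and for two-party nonparametric estimation \citep{liu2021}.

Separations between all consecutive numbers of rounds are classical for pointer chasing \citep{nisan1993}, and were transferred to local privacy by \citet{joseph2020}. In those problems a chain of dependencies is built into the input. In ours, all machines have the same product distribution. Closer in spirit are the round tradeoffs of \citet{tao2019} for collaborative bandits, where the resource is samples rather than bits. One of their lower bounds moves along a sequence of instances, changing the distribution once per round. Our induction has the same overall form, with a different inductive step.

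\section{Numerical example}\label{sec:num}

Let $\kappa=m=1/2$ and $r=1/8$. Then $\beta_*\approx0.418<\kappa$, so the hierarchy is infinite, and $A\approx0.159$. Solving the recursion gives the following rounded values.
\begin{center}
\begin{tabular}{c|l|c}
$R$ & ladder $u_0,\dots,u_R$ & exponent $\beta_R$\\ \hline
1 & $0.707,\ 0.354$ & $0.625$\\
2 & $0.707,\ 0.443,\ 0.354$ & $0.570$\\
3 & $0.707,\ 0.487,\ 0.409,\ 0.354$ & $0.548$\\
$\to\infty$ & & $0.500$
\end{tabular}
\end{center}
With two rounds, about $d^{0.070}$ machines first send lists of length $d^{0.5}$. After one broadcast, about $d^{0.187}$ other machines send lists of length $d^{0.383}$. The second lists are much shorter than $K$. Without feedback, lists this short could be filled entirely by strong entries.

\appendix
\section{Proofs}

Let $\varphi_\theta$ be the density of $\Nor(\theta,1)$. For distributions $P,Q$ on a finite set, let $\TV(P,Q)$ be their total variation distance and let $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. We rely on the following standard facts.

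\begin{lemma}\label{lem:std}
\leavevmode
\begin{enumerate}
\item[(a)] For $t\ge0$, we have $\varphi_0(t)/(1+t)\le\Phi^c(t)\le\frac12e^{-t^2/2}=\sqrt{\pi/2}\,\varphi_0(t)$.
\item[(b)] A binomial variable $V$ satisfies $\Pr[V\le\E V/2]\le e^{-\E V/8}$ and $\E e^V\le e^{(e-1)\E V}$.
\item[(c)] $\TV^2(P,Q)\le H^2(P,Q)\le\operatorname{KL}(P\|Q)$, and $H^2(\prod_iP_i,\prod_iQ_i)\le\sum_iH^2(P_i,Q_i)$.
\item[(d)] If $Z_1,\dots,Z_n$ are independent, then $\sum_iI(Z_i;Y)\le I(Z_1,\dots,Z_n;Y)$ for any $Y$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:ladder}}

Fix $u\in(0,\sqrt\gamma]$. As $v$ increases from $0$ to $u$, the function $\Delta(u,v)$ decreases strictly from $\gamma$ to $0$. Hence, for $\delta\in[0,\gamma)$, the equation $\Delta(u,v)=\delta$ has a unique solution $v=\psi_\delta(u)\in(0,u]$. This solution is continuous in $(\delta,u)$ and strictly decreasing in $\delta$. It is nondecreasing in $u$, because $\partial_u\Delta=v(\gamma/u^2-1)\ge0$.

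It follows that the $R$-fold iterate of $\psi_\delta$ at $\sqrt\gamma$ is continuous and strictly decreasing in $\delta$. It equals $\sqrt\gamma$ at $\delta=0$, and is at most $\psi_\delta(\sqrt\gamma)=\sqrt\gamma-\sqrt\delta$. Thus it equals $\sqrt r$ for exactly one value $\delta_R>0$, and $\delta_1=(\sqrt\gamma-\sqrt r)^2$. Since $\psi_{\delta_R}(\sqrt r)<\sqrt r$, we have $\delta_{R+1}<\delta_R$.

For $\sqrt\gamma\ge u\ge v\ge w>0$,
\[
\Delta(u,v)+\Delta(v,w)-\Delta(u,w)=(u-v)(v-w)\left(\frac\gamma{uv}-1\right)\ge0 .
\]
Applying this along the ladder gives $R\delta_R\ge\delta_1$.

Finally, let $\zeta(w)=\gamma/w-w$, so that $A=\int_{\sqrt r}^{\sqrt\gamma}\zeta$ and $\Delta(u,v)=(u-v)\zeta(u)+(u-v)^2$. On $[\sqrt r,\sqrt\gamma]$ we have $\zeta\ge0$ and $2\le-\zeta'\le1+\gamma/r$. Therefore, for $v\le u$ in this interval,
\[
(u-v)^2\le\Delta(u,v)\qquad\text{and}\qquad 0\le\int_v^u\zeta-\Delta(u,v)\le\frac\gamma{2r}(u-v)^2 .
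\]
The steps of the ladder have length at most $\sqrt{\delta_R}$ and total length less than $1$. Summing over them yields $0\le A-R\delta_R\le\frac\gamma{2r}\sqrt{\delta_R}$. This proves that $\delta_R\le A/R$, and then that $R\delta_R\to A$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Machines and communication.}
Note that $u_s\le t_s\le1$. By Lemma~\ref{lem:std}(a), $N_s=O(d^{(t_s-u_s)^2}\log^{1.5}d)$. Since $(t_s-u_s)^2\le m'$ and $R\le\log d$, we get $\sum_sN_s\le M$ for large $d$. Furthermore,
\[
N_sL_s=O\left(d^{b_s}\log^{1.5}d\right),\qquad\text{where}\quad b_s=1-2t_su_s+u_s^2 .
\]
We substitute the three candidates for $t_s$, and use Eq.~\eqref{eq:tau} and $\sqrt r\le u_s<1$, to obtain
\[
b_s=\max\left\{\kappa+\delta_R,\ (1-u_s)^2,\ 1-u_s^2-2u_s\sqrt{m'}\right\}\le\beta_R+2\left(\sqrt m-\sqrt{m'}\right).
\]
As $\sqrt m-\sqrt{m'}\le(m-m')/\sqrt m$, this gives $d^{b_s}\le d^{\beta_R}(\log d)^{6/\sqrt m}$. Each index takes $O(\log d)$ bits, and each broadcast takes $O(K\log d)$ bits. The total is therefore $\tilde O(d^{\beta_R})$.

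For later use, $t_s\ge u_s$ also implies $b_s\le1-r$. Hence $N_sL_s\le d-K$ for large $d$.

\paragraph{Correctness.}
Call round $s$ successful if $\{j:\mu_j\ge u_s\ell\}\subseteq F_s\subseteq S$. Condition on any outcome of the first $s-1$ rounds in which all of them were successful. The samples used in round $s$ are independent of this outcome. It suffices to show that round $s$ fails with probability at most $1/d$.

Fix a machine $i$ contacted in round $s$. Every $j\in S\setminus F_{s-1}$ satisfies
\[
\Pr[x_{i,j}>t_s\ell]\le d^{-(t_s-u_{s-1})_+^2}.
\]
For $s\ge2$ this holds because $\mu_j\le u_{s-1}\ell$, and the same reason applies in the setting of Remark~\ref{rem:equal}. Otherwise $s=1$ and $t_1\le\tau_1=u_0$, so the right hand side is $1$.

Next, we claim that $t_s^2-(t_s-u_{s-1})_+^2\le\gamma$. If $t_s\le u_{s-1}$, this follows from $u_{s-1}^2\le\gamma$. If $t_s>u_{s-1}$, it follows from $t_s\le\tau_s$ and Eq.~\eqref{eq:tau}. Thus the expected number of coordinates outside $F_{s-1}$ that exceed $t_s\ell$ is at most
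\[
d^{1-t_s^2}+2d^{\kappa-(t_s-u_{s-1})_+^2}\le3d^{1-t_s^2}\le L_s/2 .
\]

Let $j\notin F_{s-1}$ have $\mu_j\ge u_s\ell$. By Markov's inequality, with probability at least $1/2$, fewer than $L_s$ of the other coordinates outside $F_{s-1}$ exceed $t_s\ell$. This event is independent of $x_{i,j}$. Hence machine $i$ sends $j$ with probability at least $\frac12\Phi^c((t_s-u_s)\ell)$. The number of votes for $j$ is then binomial with mean at least $16\log d$. By Lemma~\ref{lem:std}(b), it is below $8\log d$ with probability at most $d^{-2}$.

Now let $j\notin S$. By symmetry among the non-support indices, its expected number of votes is at most $N_sL_s/(d-K)\le1$. By Lemma~\ref{lem:std}(b), it receives at least $8\log d$ votes with probability at most $e^{e-1}d^{-8}\le d^{-2}$. A union bound over the $d$ indices completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}

In the proofs of both lower bounds, we let every machine see all replies from earlier rounds, and we make the randomness of the center public. The broadcasts can then be dropped. We bound $\E|\hat S\cap S|$ on average over a prior on $\muv$ which does not depend on the protocol, so we may fix the public randomness. The transcript $\Pi$, consisting of all replies, then determines $\hat S$. By Kraft's inequality it takes at most $2^B$ values, and so its entropy is at most $B$ under any mean vector.

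Define
\[
\theta_s=u_s\ell,\qquad \epsilon=d^{-\gamma},\qquad \Lambda=d^{\gamma-\delta_R},\qquad \Gamma=8\left(1+\ell/\sqrt r\right)\Lambda .
\]
The first lemma states that a function which is nearly constant both under the mean $0$ and under the mean $\theta_{s-1}$ is nearly constant under every lower level of the ladder.

\begin{lemma}\label{lem:mask}
Let $1\le s\le k\le R$. For every bounded measurable $f:\mathbb R\to\mathbb R^n$ and all $a,b\in\mathbb R^n$,
\[
\int\|f-a\|^2\varphi_{\theta_k}\le\Gamma\left(\int\|f-a\|^2\varphi_0+\epsilon\int\|f-b\|^2\varphi_{\theta_{s-1}}\right).
\]
\end{lemma}

\begin{proof}
Denote the expression in parentheses by $D$, and let $T=\tau_s\ell$. The ratio $\varphi_{u\ell}(T)/\varphi_0(T)=d^{2\tau_su-u^2}$ is increasing in $u$ for $u\le\tau_s$. Thus, by Eq.~\eqref{eq:tau},
\[
\epsilon\varphi_{\theta_{s-1}}(T)=\varphi_0(T)\qquad\text{and}\qquad\varphi_{\theta_k}(T)\le\Lambda\varphi_0(T).
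\]
Gaussian likelihood ratios are monotone and $0<\theta_k<\theta_{s-1}$. Therefore
\begin{align}
&\varphi_{\theta_k}\le\Lambda\varphi_0&&\text{on }(-\infty,T],\label{eq:left}\\
&\varphi_{\theta_k}\le\Lambda\epsilon\varphi_{\theta_{s-1}}\quad\text{and}\quad\varphi_0\le\epsilon\varphi_{\theta_{s-1}}&&\text{on }[T,\infty).\label{eq:right}
\end{align}
Integrate $\|a-b\|^2\le2\|f-a\|^2+2\|f-b\|^2$ against $\varphi_0$ over $[T,\infty)$. By Eq.~\eqref{eq:right}, this gives $\|a-b\|^2\Phi^c(T)\le2D$. In addition, by Lemma~\ref{lem:std}(a),
\[
\Phi^c(T-\theta_k)\le\sqrt{\pi/2}\,\varphi_{\theta_k}(T)\le\sqrt{\pi/2}\,\Lambda(1+T)\Phi^c(T).
\]
We now split the integral in the lemma at $T$. Below $T$ we use Eq.~\eqref{eq:left}. Above $T$ we use $\|f-a\|^2\le2\|f-b\|^2+2\|a-b\|^2$ and Eq.~\eqref{eq:right}. This yields
\[
\int\|f-a\|^2\varphi_{\theta_k}\le2\Lambda D+2\|a-b\|^2\Phi^c(T-\theta_k)\le\left(2+4\sqrt{\pi/2}\,(1+T)\right)\Lambda D .
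\]
The last expression is at most $\Gamma D$, since $T\le\ell/\sqrt r$.
\end{proof}

Next, consider a \emph{scalar protocol}, in which the machines hold independent variables $z_i\sim\Nor(\theta,1)$, together with independent private randomness whose law does not depend on $\theta$. Let $P_\theta$ be the law of its transcript, and let $\IC(\theta)=I(z_1,\dots,z_M;\Pi)$ be its information cost when the mean is $\theta$.

\begin{lemma}\label{lem:elim}
For every $R$-round scalar protocol and every $0<\alpha\le1/4$,
\[
\TV(P_0,P_{\theta_R})\le2\alpha+\frac{5R^3}{\alpha^2}\sum_{s=1}^R\eta_s,\qquad\text{where}\quad\eta_s=\Gamma\big(\IC(0)+8\epsilon\IC(\theta_{s-1})\big).
\]
\end{lemma}

\begin{proof}
Let $Y_i^s$ be the reply of machine $i$ in round $s$, taken to be a blank symbol if the machine is not contacted. Let $\Pi^s$ be the history of the first $s$ rounds.

\medskip\noindent\emph{Step 1: Product structure.}
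For a history $h$, let $q_i(h|z)$ be the probability that machine $i$, given the input $z$ and shown the successive prefixes of $h$, produces the replies attributed to it in $h$. Define
\[
g_{i,\theta}(h)=\int q_i(h|z)\varphi_\theta(z)\,dz,\qquad W_{i,\theta}(h)=\prod_{i'\ne i}g_{i',\theta}(h).
\]
By the independence of the machines, $P_\theta(h)=\prod_ig_{i,\theta}(h)$. Whether $g_{i,\theta}(h)$ vanishes does not depend on $\theta$, and we only consider histories of positive probability.

Suppose that $h$ has $s-1$ rounds. The value of $q_i$ at a one-round extension of $h$ depends on the new round only through the reply $y$ of machine $i$. We write it as $q_i(h,y|z)$, and similarly write $g_{i,\theta}(h,y)$. Introduce the following vectors, indexed by $y$:
\[
f_{i,h}(z)=\left(\sqrt{q_i(h,y|z)}\right)_y,\qquad a_{i,h,\theta}=\left(\sqrt{g_{i,\theta}(h,y)}\right)_y .
\]
Note that $\|a_{i,h,\theta}\|^2=g_{i,\theta}(h)$. Given $\Pi^{s-1}=h$, the replies in round $s$ are independent, and $Y_i^s=y$ with probability $g_{i,\theta}(h,y)/g_{i,\theta}(h)$.

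Given $z_i=z$, the pair $(\Pi^{s-1},Y_i^s)$ equals $(h,y)$ with probability $W_{i,\theta}(h)q_i(h,y|z)$. Its unconditional probability is $W_{i,\theta}(h)g_{i,\theta}(h,y)$. Hence, by parts (d) and (c) of Lemma~\ref{lem:std}, for every $\theta$ and $s$,
\begin{equation}\label{eq:ic}
\IC(\theta)\ge\sum_iI(z_i;\Pi^{s-1},Y_i^s)\ge\sum_i\sum_hW_{i,\theta}(h)\int\|f_{i,h}-a_{i,h,\theta}\|^2\varphi_\theta ,
\end{equation}
where $h$ ranges over histories of $s-1$ rounds.

\medskip\noindent\emph{Step 2: Good histories.}
Define the likelihood ratios
\[
\rho_{i,k}^s=\frac{g_{i,\theta_k}(\Pi^s)}{g_{i,0}(\Pi^s)},\qquad \rho_k^s=\prod_i\rho_{i,k}^s=\frac{P_{\theta_k}(\Pi^s)}{P_0(\Pi^s)},
\]
all of which equal $1$ for $s=0$. Let $G_0$ be the sure event. For $s\ge1$, let $G_s$ be the event that $G_{s-1}$ holds and, in addition,
\begin{enumerate}
\item[(i)] $\rho_k^s\ge(1-\alpha/R)^2\rho_k^{s-1}$ for all $k=s,\dots,R$;
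\item[(ii)] $\rho_{i,s}^s\le4$ for all machines $i$.
\end{enumerate}
The event $G_s$ is determined by $\Pi^s$, and we identify it with a set of histories. On $G_s$, condition (i) holds for $k=s$ in each of the rounds $1,\dots,s$. Therefore
\begin{equation}\label{eq:rho}
\rho_s^s\ge(1-\alpha/R)^{2s}\ge1-2\alpha\ge1/2 .
\end{equation}
Since $W_{i,\theta_s}(\Pi^s)/W_{i,0}(\Pi^s)=\rho_s^s/\rho_{i,s}^s$, condition (ii) now implies that
\begin{equation}\label{eq:W}
W_{i,0}(h)\le8W_{i,\theta_s}(h)\qquad\text{for all }i\text{ and all }h\in G_s .
\end{equation}
This also holds for $s=0$, where both weights equal $1$.

\medskip\noindent\emph{Step 3: The effect of one round.}
Fix $1\le s\le k\le R$ and let $Q_k^s=\sum_i\big(\sqrt{\rho_{i,k}^s}-1\big)^2$. Write $\E_0$ for expectation under $P_0$. By Step 1,
\begin{equation}\label{eq:Qcond}
\E_0\left[Q_k^s\mid\Pi^{s-1}=h\right]=\sum_i\frac{\|a_{i,h,\theta_k}-a_{i,h,0}\|^2}{\|a_{i,h,0}\|^2}.
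\end{equation}
For $c\ge0$, the function $q\mapsto(\sqrt q-c)^2$ is convex. Jensen's inequality and Lemma~\ref{lem:mask} thus give
\begin{align*}
\|a_{i,h,\theta_k}-a_{i,h,0}\|^2&\le\int\|f_{i,h}-a_{i,h,0}\|^2\varphi_{\theta_k}\\
&\le\Gamma\int\|f_{i,h}-a_{i,h,0}\|^2\varphi_0+\Gamma\epsilon\int\|f_{i,h}-a_{i,h,\theta_{s-1}}\|^2\varphi_{\theta_{s-1}} .
\end{align*}
Multiply this by $P_0(h)/\|a_{i,h,0}\|^2=W_{i,0}(h)$, and sum over $i$ and over $h\in G_{s-1}$. In the last term, bound $W_{i,0}(h)$ by $8W_{i,\theta_{s-1}}(h)$ using Eq.~\eqref{eq:W}. Applying Eq.~\eqref{eq:ic} with $\theta=0$ and with $\theta=\theta_{s-1}$, we obtain
\begin{equation}\label{eq:Q}
\E_0\left[Q_k^s\,\mathbf 1_{G_{s-1}}\right]\le\eta_s .
\end{equation}

Next, the conditional expectation of $\big(\sqrt{\rho_k^s/\rho_k^{s-1}}-1\big)^2$ under $P_0$, given $\Pi^{s-1}=h$, is the squared Hellinger distance between the conditional laws of round $s$ under $\theta_k$ and under $0$. Both are product distributions. By Lemma~\ref{lem:std}(c), this squared distance is at most
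\[
\sum_i\left\|\frac{a_{i,h,\theta_k}}{\|a_{i,h,\theta_k}\|}-\frac{a_{i,h,0}}{\|a_{i,h,0}\|}\right\|^2\le4\,\E_0\left[Q_k^s\mid\Pi^{s-1}=h\right].
\]
Here we used Eq.~\eqref{eq:Qcond} and the inequality $\big\|\frac a{\|a\|}-\frac b{\|b\|}\big\|\le2\frac{\|a-b\|}{\|b\|}$, valid for any nonzero vectors $a,b$.

\medskip\noindent\emph{Step 4: Summing over the rounds.}
By the last display, Eq.~\eqref{eq:Q} and Markov's inequality, the $P_0$-probability that $G_{s-1}$ holds and (i) fails for a given $k$ is at most $4R^2\eta_s/\alpha^2$. If (ii) fails, then $Q_s^s>1$. Hence the $P_0$-probability that $G_{s-1}$ holds and (ii) fails is at most $\eta_s$. A union bound gives
\[
P_0(G_{s-1}\setminus G_s)\le5R^3\eta_s/\alpha^2 .
\]
Finally, by Eq.~\eqref{eq:rho} with $s=R$,
\[
\TV(P_0,P_{\theta_R})=\E_0\left[(1-\rho_R^R)_+\right]\le2\alpha+\sum_{s=1}^RP_0(G_{s-1}\setminus G_s).\qedhere
\]
\end{proof}

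\paragraph{Proof of the theorem.}
Let $\alpha=1/\log d$. Let $w$ be the distribution with mass $1-\alpha$ at $\theta_R$ and mass $\alpha/R$ at each of $\theta_0,\dots,\theta_{R-1}$. Draw a vector $\nuv$ with a uniformly random support of size $K-1$ and with i.i.d.\ nonzero entries from $w$. Draw an index $J$ uniformly from outside this support, draw $\vartheta\sim w$ independently, and set
\[
\muv=\nuv+\vartheta\,\ev_J\in\cS .
\]
Given $\nuv$, the index $J$ is uniform over $d-K+1$ indices. Given $\muv$, by symmetry, it is uniform over $S$.

For any $\mathbf v\in\mathbb R^d$, let $\IC_j(\mathbf v)=I(x_{1,j},\dots,x_{M,j};\Pi)$ when the mean vector is $\mathbf v$. The $d$ columns of the data are independent, so Lemma~\ref{lem:std}(d) gives $\sum_j\IC_j(\mathbf v)\le B$. Applying this to $\nuv$ and to $\muv$, we get
\begin{align}
\E\,\IC_J(\nuv)&\le\frac B{d-K+1}\le\frac{2B}d,\label{eq:null}\\
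\frac\alpha R\sum_{s=1}^R\E\,\IC_J(\nuv+\theta_{s-1}\ev_J)&\le\E\,\IC_J(\muv)\le\frac BK .\label{eq:signal}
\end{align}

For fixed $(\nuv,J)$, running the protocol with mean $\nuv+\theta\ev_J$ defines a scalar protocol. Its inputs are $z_i=x_{i,J}$, and the other coordinates of $\x_i$ are part of the private randomness of machine $i$. Its information cost is $\IC(\theta)=\IC_J(\nuv+\theta\ev_J)$. Since $\epsilon/K\le1/d$, Eqs.~\eqref{eq:null} and \eqref{eq:signal} imply that
\[
\E\sum_{s=1}^R\eta_s\le\Gamma\left(\frac{2RB}d+\frac{8RB}{\alpha d}\right)\le\frac{10R\,\Gamma B}{\alpha d}.
\]
Recall that $\Gamma/d=O(d^{-\kappa-\delta_R}\sqrt{\log d})$. By Lemma~\ref{lem:elim} and the assumption on $B$, for large $d$,
\[
\E\,\TV(P_0,P_{\theta_R})\le2\alpha+\frac{50R^4\Gamma B}{\alpha^3d}=2\alpha+O\left(\log^{-1.5}d\right)\le3\alpha .
\]
When the protocol is run with mean $\nuv$, its output is independent of $J$ given $\nuv$. It then contains $J$ with probability at most $K/(d-K+1)\le\alpha$. Consequently, when it is run with mean $\muv$,
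\[
\frac{\E|\hat S\cap S|}K=\Pr[J\in\hat S]\le\Pr[\vartheta\ne\theta_R]+\alpha+\E\,\TV(P_0,P_{\theta_R})\le5\alpha .
\]
After averaging over the public randomness, some vector in the support of the prior satisfies the same bound. \qed

\subsection{Proof of Theorem~\ref{thm:floor}}

We need the following result. It is Theorem 3.1 in the arXiv version of \citet{braverman2016}, with the strong data processing constant bounded by $1$.

\begin{lemma}[\citet{braverman2016}]\label{lem:bgmnw}
Let $D_0,D_1$ be distributions with $D_1\le cD_0$. Consider a blackboard protocol with private randomness, whose inputs $z_1,\dots,z_N$ are i.i.d.\ from $D_v$, and let $P^{(v)}$ be the law of its transcript $\Pi$. Then
\[
H^2\left(P^{(0)},P^{(1)}\right)\le C_0(c+1)\,I(z_1,\dots,z_N;\Pi),
\]
where the information is computed under $D_0$ and $C_0$ is an absolute constant.
\end{lemma}

Let $\alpha=1/\log d$, and use the prior from the previous proof with $w$ replaced by the point mass at $\mumin$. We treat the two terms in the maximum separately.

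\paragraph{The case $B\le d^{\beta_*}/\log^Cd$.}
Let $m_*=\min\{m,(1-\sqrt r)^2\}$. Then $\beta_*=1-r-2\sqrt{rm_*}$ and $\min\{m,\beta_*\}=m_*$. Since replies are nonempty, at most $N=\min\{M,\lfloor B\rfloor\}\le2d^{m_*}$ machines are contacted in any execution.

We may assume that only the first $N$ machines are used. Indeed, let machine $n$ play the role of the $n$-th distinct machine to be contacted, which it can identify from the history. The samples of the machines not yet contacted are i.i.d.\ and independent of the history. Hence this change preserves the law of the transcript under every mean vector.

Let $T=\mumin+\sqrt{2\log(2d^{m_*}/\alpha)}$, let $D_0=\Nor(0,1)$, and let $D_1$ be $\Nor(\mumin,1)$ conditioned on $(-\infty,T]$. Replacing $N$ samples from $\Nor(\mumin,1)$ by samples from $D_1$ changes their joint law by at most $N\Phi^c(T-\mumin)\le\alpha$ in total variation. Moreover, $D_1\le cD_0$ with
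\[
c=2\exp\left(\mumin T-\mumin^2/2\right)\le2d^{1-\beta_*}(2\log d)^{\sqrt{r/m_*}},
\]
where we used $\sqrt{a+b}\le\sqrt a+b/(2\sqrt a)$.

Apply Lemma~\ref{lem:bgmnw} to the scalar protocol defined by $(\nuv,J)$. By Lemma~\ref{lem:std}(c), Jensen's inequality and Eq.~\eqref{eq:null},
\[
\E\,\TV(P_0,P_{\mumin})\le\alpha+\sqrt{2C_0(c+1)B/d}\le2\alpha,
\]
provided that $C\ge3+\sqrt{r/m_*}$ and $d$ is large. As in the previous proof, it follows that $\E|\hat S\cap S|\le3\alpha K$.

\paragraph{The case $B\le d^\kappa/\log^Cd$.}
Let $n=\lceil\alpha K\rceil$, so that $B\le n$. For a fixed set $U$ of size at most $K$ and for large $d$,
\[
\Pr\left[|U\cap S|\ge n\right]\le\binom Kn\left(\frac Kd\right)^n\le\left(\frac{eK}{\alpha d}\right)^n\le4^{-n}.
\]
The protocol has at most $2^n$ possible outputs. Hence $\Pr[|\hat S\cap S|\ge n]\le2^{-n}\le\alpha$, and so $\E|\hat S\cap S|\le2\alpha K$. \qed

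\subsection{Proofs of Corollaries~\ref{cor:main} and \ref{cor:hier}}

\paragraph{Proof of Corollary~\ref{cor:main}.}
A protocol that succeeds with probability at least $1/2$ has $\E|\hat S\cap S|\ge K/2$. Thus, for $R\le\log d$, the claim follows from Theorems~\ref{thm:upper}, \ref{thm:rounds} and \ref{thm:floor}. For $R\ge\lfloor\log d\rfloor$, Lemma~\ref{lem:ladder} gives $d^{\delta_R}\le e^{2A}$, so $d^{\beta_R}$ is within a constant factor of $d^{\max\{\kappa,\beta_*\}}$. The lower bound then follows from Theorem~\ref{thm:floor}, and the upper bound from Theorem~\ref{thm:upper} with $\lfloor\log d\rfloor$ rounds. \qed

\paragraph{Proof of Corollary~\ref{cor:hier}.}
If $\kappa\ge\beta_*$, then $\beta_R=\kappa+\delta_R$ for all $R$. The first part follows from Lemma~\ref{lem:ladder} and Corollary~\ref{cor:main}, because $d^{\delta_R}=\exp(\Theta(\log d/R))$.

If $\kappa<\beta_*$, then $R_*$ is the smallest $R$ with $\delta_R\le\beta_*-\kappa$. The second part follows from the strict monotonicity of $\delta_R$ and from $\delta_1/R\le\delta_R\le A/R$.

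For the third part, $\beta_2<\beta_1$ holds exactly when $\kappa+\delta_1>\beta_*$. The quantity $\kappa+\delta_1=1+r-2\sqrt{r\gamma}$ always exceeds $(1-\sqrt r)^2$. It exceeds $1-r-2\sqrt{rm}$ if and only if $\sqrt m>\sqrt\gamma-\sqrt r$, that is, $m>\delta_1$. \qed

\end{document}
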